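# The Memory Cost of Filtering Latent Structure Influence Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The marginal distributions of an influence process evolve linearly. This has motivated inference algorithms that keep a few numbers per chain in place of the joint distribution. We determine how much such compression can achieve in the worst case.

We construct a process of $C$ two-state chains, most of which have no working sensor. After a time exponential in $C$, the exact filter classifies a fraction $1-o(1)$ of the latent states correctly. Every one-pass filter with $2^{C-O(\log^2C)}$ bits of memory classifies only $1/2+o(1)$ correctly. The data are drawn from the model itself, and no complexity assumption is made.

More generally, suppose that the sequence has length $T$ and that each sensor is right with probability at least $(1+\gamma)/2$. The worst-case memory needed to approach the time-averaged accuracy of the exact filter then lies between $N^{1-o(1)}$ and $O(N(C^2+\log T))$, where $N=\min(2^C,T,\gamma^{-2})$. With failed sensors and exponentially long sequences, $2^{\Omega(C)}$ bits can be needed even when the process has bounded degree, is noisy in every transition, and forgets its state in four steps.

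Chapter 0 fixes the notation. Chapter 1 states the results and compares them with earlier work. Chapter 2 proves the lower and upper bounds, and Chapter 3 gives the rapidly mixing example. Chapter 4 discusses what remains open.

# Chapter 0. Notation and Preliminaries

This chapter defines the processes and the algorithms under study, and lists the published facts that the proofs use. A *sign* is a variable with values $\pm1$. It is *fair* if its mean is zero. TV denotes total variation distance and KL denotes relative entropy.

**Definition 1.** A *binary latent structure influence process* has $C$ chains with states $S^{(c)}_t\in\{\pm1\}$. The initial states $S_0^{(c)}$ are independent. Given the past, the chains move independently according to

$$\mathbb P\big(S^{(c)}_{t+1}=j\mid S_t\big)=\sum_{c_1}d^{(c_1,c)}\,a^{(c_1,c)}_{S_t^{(c_1)},\,j}.$$

Here $d^{(c_1,c)}\ge0$, $\sum_{c_1}d^{(c_1,c)}=1$, and each $a^{(c_1,c)}$ is a stochastic matrix. Given the latent states, the readings $Y^{(c)}_t$, $t\ge1$, are independent signs with means $\gamma_cS^{(c)}_t$. We call $\gamma_c\in[0,1]$ the *strength* of sensor $c$.

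This is the two-state case of the process in Section 2.2 of Dong [1], whose latent dynamics are those of Asavathiratham [2].

We usually specify a chain by the conditional mean of its next state. Any mean $b+\sum w_{c_1}S_t^{(c_1)}$ with $|b|+\sum|w_{c_1}|\le1$ is allowed. To realize it, copy or negate chain $c_1$ with probability $|w_{c_1}|$, and otherwise draw a suitably biased sign. The chains with $w_{c_1}\neq0$ are the *parents* of $c$.

**Example 1.** In Section 3.1 of [1], a tenth of the readings are flipped, so the sensors have strength $0.8$. The missing chain that is predicted there from the other chains has strength $0$.

**Definition 2.** An *$s$-bit filter*, $s\ge1$, computes $M_t=f_t(M_{t-1},Y_t)\in\{0,1\}^s$ from a fixed $M_0$, and guesses the latent states at time $t$ from $M_t$. An *$s$-bit smoother* on $Y_1,\dots,Y_T$ also computes $M'_t=f'_t(M'_{t+1},Y_t)\in\{0,1\}^s$ from a fixed $M'_{T+1}$, and guesses from $(M_t,M'_{t+1})$.

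All maps are arbitrary, and may depend on the time and on the true parameters. Our accuracy bounds hold for every choice of maps, so they also hold for randomized algorithms. *Accuracy* is the probability of a correct guess. The *exact filter* makes the most probable guess given $Y_1,\dots,Y_t$.

**Definition 3.** A variable $M$ is *$\Delta$-blind* to $X\in\{\pm1\}^n$ if the law of $(X,M)$ is within TV distance $\Delta$ of a law under which $X$ is uniform and independent of $M$.

In that case, any guess of a coordinate of $X$ from $M$ has accuracy at most $1/2+\Delta$. If $M$ is $\Delta(\Omega)$-blind conditionally on a variable $\Omega$, then it is $\mathbb E\Delta(\Omega)$-blind.

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the following facts.

- **Hoeffding's maximal inequality** [3]. Suppose that each of $m$ variables is a sum of independent mean-zero terms, whose ranges have squared lengths summing to at most $v$. Their maximum has expectation at most $\sqrt{v\ln(m)/2}$.
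- **Bernstein's inequality** [3]. Take independent terms in $[-1,1]$ whose second moments sum to at most $v$. Their sum deviates from its mean by at least $a$ in a given direction with probability at most $\exp(-a^2/(2v+4a/3))$.
- **Haussler's bound** [4]. Consider the sets $\{f>0\}$, where $f$ ranges over a vector space of functions of dimension at most $d$. They have VC dimension at most $d$. For any probability measure $\nu$ and $0<\eta<1$, they therefore contain an *$\eta$-net* of size at most $e(d+1)(2e/\eta)^d$. This means that every set in the family differs from some member of the net on $\nu$-measure at most $\eta$.
- **Expander codes** [5]. There are constants $\alpha>0$ and $c_0$ such that, for large $n$, some system of $n$ parity checks on $2n$ variables has the following properties. Each check has at most $c_0$ variables, and each variable lies in at most $c_0$ checks. Every set of $k\le\alpha n$ variables meets at least $k$ checks exactly once.

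# Chapter 1. Introduction

Without observations, $2C$ numbers predict every marginal of a binary influence process exactly. Dong [1] proposed to work in this small space when there are observations too. He gave a linear and a non-linear algorithm, in which a team of experts exchange conclusions in place of raw data. We ask how large the shared state must be before such a team can be relied on.

## 1.1 What an Influence Filter Must Remember

Two obvious strategies are to store the joint distribution and to store the recent data. In the worst case, the cheaper of the two is nearly optimal.

- Theorem 1 gives a process with failed sensors on which every filter or smoother with $2^{C-O(\log^2C)}$ bits guesses almost all chains essentially at random. The exact filter recovers these chains. Both statements hold at every time after an initial period of length $2^{C+o(C)}$.
- Theorem 2 gives the same bound for the dimension of a linear filter in exact real arithmetic, at the end of that period. The linear algorithm of [1] has dimension $2C$, and the exact forward algorithm has dimension $2^C$.
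- Theorem 3 locates the worst-case memory near $\min(2^C,T,\gamma^{-2})$. In particular, an exponential lower bound for time-averaged accuracy requires both long sequences and very weak sensors.
- Theorem 4 gives a bound of $2^{\Omega(C)}$ bits for a bounded-degree process that mixes in four steps, with all single-chain transition probabilities in $[0.1,0.9]$. It also uses failed sensors, and holds over an exponentially long range of times.

The lower bounds apply to the forward passes of both algorithms in [1], to clustered and particle filters, and to recurrent networks, whenever their stored state fits in the stated number of bits. The bounds are asymptotic and their constants are large.

## 1.2 Earlier Work

Three lines of work are closest to ours.

- **Inference in influence models.** Dong [1, Theorem 5] shows that Viterbi decoding is NP-complete. That result concerns exact optimization on chosen evidence. Pfeffer [6] observes that propagating marginals in the related separable networks is exact for prediction but not for filtering. Approximate algorithms for the latent model are still being developed [7]. We know of no earlier unconditional superpolynomial memory bound for this class.
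- **Approximate filtering.** Boyen and Koller [8] bound the error of factored filters in terms of the mixing rate and the error of one projection. Local filters are accurate under suitable locality and mixing conditions [9, 10]. Feng and Meng [11] study memory as a function of precision for a fixed hidden Markov model. Sharan, Kakade, Liang and Valiant [12] show that a short window predicts the next observation well on average. Our upper bound in terms of $\gamma$ adapts their argument.
- **Statistics with bounded memory.** Shamir [13] introduced the hide-and-seek problem and analyzed it by cutting the stream into batches. Dagan and Shamir [14] proved tight trade-offs for finding a biased parity, and related trade-offs hold for the needle problem [15, 16]. Such results already give exponential memory bounds if the latent state is constant and a sensor may depend arbitrarily on all of it. Our Lemma 3 is a bound of this known type.

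In an influence process every transition is affine and every sensor sees one chain, so those hard distributions are not directly available. Our main step is to obtain products of states from the *fluctuations* of the affine updates, while revealing nothing else. We then use only $O(\log^2C)$ auxiliary chains to hide all the others.

Two further ideas are borrowed. Splitting a product by random signs is Kilian's randomization [17]. The example of Chapter 3 builds on examples of Blackwell [18] and of Rebeschini and van Handel [19], in which observations give an independent sequence a long conditional memory.

# Chapter 2. Memory Bounds for the Influence Model

We first build a sensor for parities and prove a bound for finding a hidden coin. We combine the two into the main example. We then treat linear filters and give the upper bounds.

## 2.1 Reading a Parity through Linear Influences

The third central moment of a sign is a cubic function of its mean. Seven chains suffice to turn this into a product.

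Let $a_1,a_2,a_3$ be the states of three input chains. For each of the four vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$, add a *middle chain* $B_\sigma$ with mean

$$0.8\,(\sigma_1a_1+\sigma_2a_2+\sigma_3a_3)/3.$$

Let $\bar B$ be the average of the four middle chains. Add three *output chains*, each with mean $0.8\bar B$ and a sensor of strength $0.8$.

**Lemma 1.** The law of the three readings depends on the inputs only through $z=a_1a_2a_3$. The product of the readings has mean $0.8^9z/36$.

*Proof.* Up to order, the four middle means are $0.8z\cdot(1,-\frac13,-\frac13,-\frac13)$. So the law of $\bar B$ depends only on $z$, and $\mathbb E\bar B=0$. A sign with mean $\mu$ has third central moment $2(\mu^3-\mu)$, and these moments add over independent terms. Hence

$$\mathbb E\bar B^3=\frac2{64}\cdot0.8^3\Big(1-\frac3{27}\Big)z=\frac{0.8^3z}{36}.$$

Given $\bar B$, the readings are independent with mean $0.8^2\bar B$. ∎

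Now take any influence process, which we call the *core*. A *parity* is a product $P_t=a_1\cdots a_r$, in which each factor is the state of a fixed core chain at time $t$ or at time $t-1$. Factors of the second kind are *delayed*.

For $0<\epsilon<1/2$, we attach a *parity sensor* as follows. Add chains $v_1,\dots,v_r$ that draw a fresh fair sign at each time, and put $v_{r+1}=v_1$. Feed each triple $(v_i,a_i,v_{i+1})$ to $k$ copies of the seven-chain construction, where $k=O(\log(1/\epsilon))$ is odd. If $a_i$ is delayed, each copy receives it through its own *delay chain* with mean $0.8a_i$. All new chains start from fair signs.

*Round $t$* consists of the $v_i$ and the delay chains at time $t$, the middle chains at time $t+1$, and the output chains at time $t+2$. The readings of these output chains form the *report* of the round.

**Lemma 2.** The parity sensor uses $O(r\log(1/\epsilon))$ chains and does not influence the core. It has the following properties.

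1. Given the core path, the rounds are independent, and the law of round $t$ depends only on the factors of $P_t$.
2. Given the core path, the law of the report depends only on $P_t$.
3. Some function $\hat P_t$ of the report equals $P_t\zeta_t$. The signs $\zeta_t$ are independent of each other and of the core, and have a common mean of at least $(1-2\epsilon)^r$.

These statements hold for $t\ge1$, and also for $t=0$ if no factor is delayed. All earlier reports are independent of the core.

*Proof.* The first statement follows from the construction.

The products $z_i=v_ia_iv_{i+1}$ are uniformly distributed subject to $\prod z_i=P_t$. A delay chain multiplies $z_i$ by an independent sign of mean $0.8$. Lemma 1 now gives the second statement.

Each copy attached to triple $i$ yields $z_i$ times an independent sign, whose mean is a constant $\kappa\ge0.8^{10}/36$. For suitable $k$, the majority of the copies is wrong with probability at most $e^{-k\kappa^2/2}\le\epsilon$. Let $\hat P_t$ be the product of the $r$ majorities.

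At time $0$ the delay chains hold unrelated fair signs. If there are any, the report depends only on a proper subset of the $z_i$, and such a subset is uniform. Reports before round $0$ involve only the initial states of new chains. ∎

Sensors for different parities are independent given the core.

## 2.2 Finding a Hidden Coin

Imagine $2^n$ coins, of which one always shows $+1$ and the others are fair. A short summary of a batch of tosses can describe only a few of the coins, so it is unlikely to describe the right one.

**Lemma 3.** Let $\Sigma$ be uniform on $\{\pm1\}^n$. Let $J_\sigma$, $\sigma\in\{\pm1\}^n$, be fixed disjoint subsets of a finite index set. Given $\Sigma$, let $Z_k=1$ for $k\in J_\Sigma$, and let the other $Z_k$ be independent fair signs.

Partition the indices into batches $\mathcal B_1,\dots,\mathcal B_r$. Let $m_j\in\{0,1\}^s$ be a function of $m_1,\dots,m_{j-1}$ and of the tosses in $\mathcal B_j$. Then $(m_1,\dots,m_r)$ is $\Delta$-blind to $\Sigma$, where

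$$\Delta=\frac1{3\cdot2^n}\sum_{j=1}^r\Big(s\sum_\sigma4^{|J_\sigma\cap\mathcal B_j|}\Big)^{1/2}.\tag{2.1}$$

Suppose further that the sets are drawn at random, so that for each $\sigma$ the events $k\in J_\sigma$ are independent and have probability at most $p$. If each batch has at most $1/p$ indices, then $\mathbb E\Delta\le2r\sqrt{s/2^n}$.

*Proof.* Let $\mathbb P_\sigma$ be the law given $\Sigma=\sigma$, and let $\mathbb P_*$ be the law under which all tosses are fair. It suffices to bound the average over $\sigma$ of the TV distance between the two laws of $(m_1,\dots,m_r)$.

Change the batches from $\mathbb P_\sigma$ to $\mathbb P_*$ one at a time, starting with the first. The $j$-th change costs at most $\mathbb E_*\delta_\sigma$, where $\delta_\sigma$ is the distance between the two laws of $m_j$ given the earlier messages. The law of those earlier messages does not depend on $\sigma$, so we may fix them.

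Put $N_\sigma=|J_\sigma\cap\mathcal B_j|$. The likelihood ratio of the batch is

$$\Lambda_\sigma=2^{N_\sigma}\,\mathbf 1[Z_k=1\text{ for all }k\in J_\sigma\cap\mathcal B_j].$$

Under $\mathbb P_*$ these ratios are independent, because the $J_\sigma$ are disjoint. They have mean $1$ and lie in $[0,2^{N_\sigma}]$. For suitable signs $e_\sigma(m)$, we have $2\delta_\sigma=\mathbb E_*[e_\sigma(m_j)(\Lambda_\sigma-1)]$. Hoeffding's maximal inequality gives

$$2\sum_\sigma\delta_\sigma\le\mathbb E_*\max_{m\in\{0,1\}^s}\sum_\sigma e_\sigma(m)(\Lambda_\sigma-1)\le\Big(\frac{s\ln2}2\sum_\sigma4^{N_\sigma}\Big)^{1/2}.$$

Since $\ln(2)/8<1/9$, this proves (2.1). For random sets, $\mathbb E4^{N_\sigma}\le(1+3p)^{1/p}\le e^3$. Jensen's inequality and $e^{3/2}/3<2$ finish the proof. ∎

## 2.3 A Process That Needs Almost the Joint Distribution

**Theorem 1.** For every large $n$ and every $\gamma\in[0,0.8]$, there is a binary latent structure influence process with $C=n+O(\log^2n)$ chains, whose sensors have strength $0.8$ or $\gamma$, with the following properties. Let $X_t$ be the state of $n$ designated chains, let $T_n=n^82^n$, and let $T\ge t\ge T_n$.

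(a) The vector $X_t$ can be recovered from $Y_1,\dots,Y_t$ with probability at least $1-3/n$.

(b) For every $s$-bit smoother on $Y_1,\dots,Y_T$, the pair $(M_t,M'_{t+1})$ is $\Delta$-blind to $X_t$, where

$$\Delta=n^7\sqrt{s/2^n}+n^5\gamma\,2^{n/2}.$$

In particular, (b) holds for the memory of every $s$-bit filter.

The designated chains hold a slowly changing key. The process compares the key with random addresses, one bit per time step. Each comparison produces a toss, which is $+1$ if the whole address matches and fair otherwise. A switch occasionally suspends the comparisons while the key is renewed, so that a lucky discovery of the key does not last.

### 2.3.1 The Construction

Let $L$ be the smallest product $2\cdot3\cdot5\cdots p_j$ of consecutive primes that is at least $2n$. Chebyshev's estimate gives $p_j=O(\log n)$, so $L=O(n\log n)$. Put

$$\tau=33nL2^n,\qquad D=n^3\tau.$$

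The core has the following chains. Initial states that are not specified are fair.

- **The key** $X^{(i)}$, $i\in\mathbb Z_n$. With probability $1-n/D$, $X^{(i)}_{t+1}$ copies $X_t^{(i+1)}$. Otherwise it is *redrawn* as a fair sign. Thus the *cell* $\xi_i(t)=X_t^{(i-t)}$ is constant between redraws, and $X_t^{(0)}$ shows cell $t\bmod n$.
- **The switch** $G$. It keeps its value with probability $1-1/D$, and is otherwise redrawn. Each draw, including the initial one, gives $-1$ with probability $1/n$.
- **The clock.** For each prime $p\mid L$, a ring of $p$ chains rotates a pattern that has a single $+1$. For $b\in\{0,n\}$, a chain $K^{p,b}$ has mean $(1+y)/2$, where $y$ is the ring chain that holds $+1$ at times $b-1\pmod p$. For $t\geq 1$, therefore, $K_t^{p,b}=1$ if $t\equiv b\pmod p$, and it is fair otherwise.
- **Two coins** $Q$ and $U$, which are fresh fair signs at each time.
- **Two further chains**, $R$ with mean $(Q+X^{(0)})/2$, and $F$ with mean $(1+G)/2$.

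Define the *mask* $\mu_t=Q_{t-1}R_tF_t$. With $\epsilon=n^{-2}$, attach parity sensors for

$$Q_t,\qquad V_t=U_{t-1}U_t\,\mu_t,\qquad W_t^b=U_t\prod_{p\mid L}K_t^{p,b}\quad(b=0,n).$$

Every chain other than an output chain gets a sensor of strength $\gamma$. We call these sensors *weak*. The clock and the parity sensors each use $O(\log^2n)$ chains.

A *cut* is a time congruent to $0$ or $n$ modulo $L$. A *block* is an interval $(c,c']$ between consecutive cuts, so its length is $n$ or $L-n\ge n$. Note that $W^b_t=U_t$ when $t\equiv b\pmod L$. The *toss* of a block is

$$Z=\prod_{c<u\le c'}\mu_u=U_cU_{c'}\prod_{c<u\le c'}V_u.\tag{2.2}$$

Call the block a *hit* if $G_u=1$ and $Q_u=X_u^{(0)}$ for all $c\le u<c'$.

Condition on the paths of $X$, $G$ and $Q$. The masks are then independent. The mask $\mu_{u+1}$ equals $1$ if $G_u=1$ and $Q_u=X_u^{(0)}$, and it is fair otherwise. Hence the tosses are conditionally independent, equal to $1$ on hits, and fair on all other blocks.

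### 2.3.2 Latent State Inference with Unlimited Memory

*Proof of Theorem 1(a).* Except with probability $2/n+n^{-3}$, the switch equals $1$ and no cell is redrawn during $[t-\tau,t]$. Condition on such paths of $X$ and $G$, and let $\xi$ be the vector of cells.

Put $m=32n$. The interval $[t-\tau,t-2]$ contains at least $m2^n$ blocks $(c,c+n]$ with $L\mid c$, together with their left endpoints. We use exactly that many. All the reports needed below arrive by time $t$.

The *address* $A$ of such a block is defined by $A_{u\bmod n}=Q_u$ for $c\le u<c+n$. The block is a hit exactly when $A=\xi$. Form $\hat A$ from the decoded values $\hat Q_u$, and put

$$\hat Z=\hat W_c^0\,\hat W^n_{c+n}\prod_{c<u\le c+n}\hat V_u.$$

By Lemma 2 and (2.2), $\hat Z$ is $Z$ times an independent sign with mean $\theta\ge(1-2\epsilon)^{5n+2j+2}=1-o(1)$.

Let the *score* of $x\in\{\pm1\}^n$ be the sum of $\hat Z\,\mathbf 1[\hat A=x]$ over the blocks. The terms are independent. Each has second moment $2^{-n}$ and mean

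$$\theta\,2^{-n}\,\mathbb P(\hat A=x\mid A=\xi).$$

The expected score is therefore at least $0.9m$ for $x=\xi$, and at most $0.1m$ for every other $x$. By Bernstein's inequality, a score fails to lie strictly on the same side of $m/2$ as its mean with probability at most $e^{-m/16}=e^{-2n}$. So $\xi$ has the largest score except with probability $e^{-n}$. The vector $\xi$ determines $X_t$, and the total failure probability is at most $3/n$. ∎

### 2.3.3 Latent State Inference with Limited Memory

*Proof of Theorem 1(b).* An *epoch* is an interval $(iD,(i+1)D]$. It is a union of blocks. Let $I=(t^-,t^+]$ consist of the epoch containing $t$ and the $16n^2$ epochs on either side. For large $n$ we have $|I|+3\le T_n$, so $t^-\ge2$. The interval $I$ contains $2|I|/L=O(n^62^n)$ blocks.

**Step 1: removing the weak sensors.** Replace the weak readings at times $t^-+1,\dots,t^++2$ by independent fair signs. There are at most $2nT_n$ of them. Given the latent states, each has relative entropy at most $\gamma^2$ from a fair sign. By Pinsker's inequality, the joint law of states and readings changes by at most

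$$\gamma\sqrt{nT_n}\le n^5\gamma2^{n/2}.$$

After this change, the rounds $u\in I$ are seen only through their reports. By Lemma 2, we may generate each such report from its parity and independent noise. We may generate all other readings from the core states at times outside $I$, the values $U_{t^+}$ and $Q_{t^+}$, and independent noise.

**Step 2: isolating the tosses.** Condition on the paths of $X$, $G$ and $Q$. The variables $U_u,R_u,F_u,K_u^{p,b}$ are then independent. Let $\omega$ be the following list:

1. $U_u$ at all cuts, and $U_u,R_u,F_u,K_u^{p,b}$ for $u\notin I$;
2. $V_u$ at the times $u\in I$ that are not cuts;
3. $W^0_u$ and $W^n_u$ for $u\in I$.

Item 1 is independent of the masks in $I$. Its law involves the key only at times $u\le t^-$ or $u\ge t^+$.

Given item 1 and these masks, item 2 is a one-to-one image of the signs $U_u$ at the non-cut times of $I$. It therefore consists of independent fair signs. Given all of this, $W_u^b$ equals $U_u$ if $u\equiv b\pmod L$, and is an independent fair sign otherwise.

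Thus $\omega$ is independent of the tosses in $I$, and its law does not involve the key strictly between $t^-$ and $t^+$.

The list $\omega$ and the path of $Q$ determine every parity of the rounds in $I$, except $V_{c'}$ at the end of each block $(c,c']$. By (2.2), this parity is the toss of the block times a sign determined by $\omega$. So each toss enters a single observation, $Y_{c'+2}$.

**Step 3: renewing the key.** Call an epoch $(a,a+D]$ *dark* if $G_u=-1$ for $a\le u\le a+D$ and every cell is redrawn during the epoch.

Consider two consecutive epochs. Suppose that the switch is redrawn in the first, and that its last draw there is $-1$. Suppose also that in the second epoch every cell is redrawn and the switch is not. Then the second epoch is dark. This event has probability at least

$$(1-e^{-1})\cdot\frac1n\cdot\frac14\cdot(1-ne^{-n})\ge\frac1{8n},$$

independently for disjoint pairs of epochs. Except with probability $2e^{-n}$, therefore, $I$ contains a dark epoch on each side of the epoch of $t$.

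Condition on a switch path and on redraw times for which this holds, and choose one dark epoch on each side. Call the blocks between them *inner*. Let $a_i$ and $b_i$ be the first redraw times of cell $i$ in the earlier and in the later dark epoch.

The values drawn at redraws are independent fair signs, so we can generate the key as follows. Draw a key path $\xi^*$ with the given redraw times, and an independent uniform $\Sigma\in\{\pm1\}^n$. Set

$$\xi_i(u)=\begin{cases}\Sigma_i\,\xi_i^*(u)&a_i\le u<b_i,\\ \xi_i^*(u)&\text{otherwise.}\end{cases}$$

Condition on $\xi^*$ and $Q$. Then $X_t$ is a fixed bijective function of $\Sigma$.

No block in a dark epoch is a hit. Blocks before the earlier dark epoch or after the later one compare $Q$ only with $\xi^*$. So the joint law of $\omega$ and of the non-inner tosses in $I$ does not depend on $\Sigma$. Condition on these as well, and on the noise of Step 1. The vector $\Sigma$ is still uniform, and the observations now depend only on the inner tosses.

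**Step 4: applying Lemma 3.** Let $J_\sigma$ be the set of inner blocks that are hits when $\Sigma=\sigma$. Every block examines all $n$ cells, so these sets are disjoint. Over the choice of $Q$, different blocks fall in $J_\sigma$ independently, each with probability at most $2^{-n}$.

The forward pass up to time $t$ reads the tosses with $c'+2\le t$ in increasing order. The backward pass down to time $t+1$ reads those with $t<c'+2\le T$ in decreasing order. Any other tosses can be ignored. Cut each of the two sequences into consecutive batches of $2^n$ tosses, the last batch possibly shorter. This gives $r=O(n^6)$ batches.

Let the message of a batch be the memory just after its last toss is read. These messages have the form required by Lemma 3, and they determine $(M_t,M'_{t+1})$. The bound (2.1) depends on the conditioning only through the batches and the sets $J_\sigma$. Averaging it, and adding the exceptional probability of Step 3, gives

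$$O(n^6)\sqrt{s/2^n}+2e^{-n}\le n^7\sqrt{s/2^n}.$$

Adding the cost of Step 1 completes the proof. ∎

With $\gamma=0$ and $s\le2^n/n^{16}$, the accuracy on each key chain is at most $1/2+1/n$. The key comprises all but $O(\log^2C)$ chains, which gives the first claim of the abstract.

## 2.4 The Linear Approach in Exact Arithmetic

A real number can hold arbitrarily many bits, so one might hope to escape Theorem 1 by using high precision. A linear recursion cannot do so.

A *linear filter of dimension $d$* computes row vectors $\alpha_u=\alpha_{u-1}A_u(Y_u)\in\mathbb R^d$ from a fixed $\alpha_0$. It guesses $+1$ at time $t$ exactly when $\alpha_tv_t>0$. The real matrices $A_u(y)$ and vectors $v_t$ are arbitrary. The forward recursion of Algorithm 1 in [1], followed by a comparison of the two entries of a chain, is an example.

**Theorem 2.** In the process of Theorem 1 with $\gamma=0$, a linear filter of dimension $d$ guesses any key chain at a time $t\ge T_n$ with accuracy at most

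$$\frac12+\frac1n+O\Big(n^7\sqrt{d\log t/2^n}\Big).$$

Thus a constant advantage at time $T_n$ requires $d=\Omega(2^n/n^{15})$.

*Proof.* We round the vectors to nets, as Kremer, Nisan and Ron [20] do for one-way communication. For $u\le t$ put

$$\mathcal F_u(\alpha)=\{(y_{u+1},\dots,y_t):\alpha A_{u+1}(y_{u+1})\cdots A_t(y_t)v_t>0\}.$$

Let $\nu_u$ be the law of $(Y_{u+1},\dots,Y_t)$ when the process is started at time $u$ from a uniform joint state. Given any past observations, the true law of these readings is at most $2^C\nu_u$.

Put $\eta=1/(nt2^C)$. By Haussler's bound, the sets $\mathcal F_u(\alpha)$ have an $\eta$-net for $\nu_u$ whose members can be named with $O(d\log t)$ bits.

Define a new filter that performs each linear update and then replaces the vector by its representative in the net. Introduce these roundings one at a time, in order of time. Each changes the final guess with probability at most $2^C\eta$. So the two filters disagree with probability at most $1/n$, and Theorem 1(b) applies to the new one. ∎

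## 2.5 Nearly Matching Upper Bounds

Fix $0<\varepsilon<1/2$. Consider all binary processes with $C$ chains whose sensors have strength at least $\gamma$. Let $\mathsf M(C,T,\gamma)$ be the least $s$ such that, for each such process and each of its chains, some $s$-bit filter comes within $\varepsilon$ of the exact filter's accuracy on that chain, averaged over times $1,\dots,T$.

**Theorem 3.** Let $N=\min(2^C,T,\gamma^{-2})$. For large $N$,

$$\mathsf M(C,T,\gamma)\ge N\cdot2^{-O((\log\log N)^2)}.$$

For all $C$, $T$ and $\gamma$,

$$\mathsf M(C,T,\gamma)=O_\varepsilon\big(\min\{2^C(C+\log T),\ CT,\ C^2\gamma^{-2}\}\big).$$

*Proof.* **Lower bound.** Take $n=\lfloor\log_2N-c(\log\log N)^2\rfloor$ with a large constant $c$. The process of Theorem 1 then has at most $C$ chains. Moreover, $nT_n\le T$ and $n^{12}2^n\le\gamma^{-2}$.

Pad the process with independent chains, whose readings serve only as random bits. On a key chain, the exact filter has average accuracy at least $1-4/n$. A filter with at most $2^n/n^{16}$ bits has average accuracy at most $1/2+3/n$. The gap exceeds $\varepsilon$ for large $N$.

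**Storing the joint distribution.** Run the forward algorithm. After each normalization, round every entry down to a multiple of $\eta=\varepsilon/(T2^C)$. This takes $O_\varepsilon(2^C(C+\log T))$ bits.

Multiply the stored vector by the product of the normalizers used so far. By induction, the resulting measure on pairs $(S_t,Y_{1..t})$ is dominated by the true law, and its total mass is at least $(1-2^C\eta)^t\ge1-\varepsilon$. The best guess for this measure therefore loses at most $\varepsilon$.

**Storing the data.** The whole sequence takes $CT$ bits. For the last bound, let $\gamma>0$ and $w=\lceil4C/(\gamma\varepsilon)^2\rceil$. We may assume $T>w$. Divide time into segments of length $w$, and store only the current segment.

For $t$ in a segment $(a,a+w]$, let $p_t$ be the law of $Y_t$ given $Y_{1..t-1}$, and let $q_t$ be its law given $Y_{a+1..t-1}$. By the chain rule, the sum of $\mathbb E\,\mathrm{KL}(p_t\|q_t)$ over the segment is the mutual information between the segment and $Y_{1..a}$. This is at most the entropy of $S_a$, hence at most $C\ln2$. There are at most $2T/w$ segments. By Pinsker's and Jensen's inequalities, the time average of $\mathbb E\,\mathrm{TV}(p_t,q_t)$ is at most $\sqrt{C/w}$.

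Let $\tilde p_t$ and $\tilde q_t$ be the corresponding laws of $(S_t^{(c)},Y_t)$. A signed measure $(x_+,x_-)$ on $\{\pm1\}$ has norm $\max(|x_++x_-|,|x_+-x_-|)$. Sensor $c$ preserves the sum and multiplies the difference by $\gamma_c$, so it retains at least a fraction $\gamma$ of the norm. Applying this for each value of the other readings gives

$$\mathrm{TV}(\tilde p_t,\tilde q_t)\le\mathrm{TV}(p_t,q_t)/\gamma.$$

The guess that is best for $\tilde q_t$ loses at most twice this distance under $\tilde p_t$. Its average loss is therefore at most $(2/\gamma)\sqrt{C/w}\le\varepsilon$. ∎

When every sensor has a fixed positive strength, $O(C^2)$ bits thus suffice. These upper bounds make no claim about running time.

# Chapter 3. A Rapidly Mixing Example

The key of Chapter 2 changes very slowly, and its clock is deterministic. This chapter shows that neither feature is needed for an exponential bound. The latent state will be drawn afresh at each step. The observations reveal how it changes, and the filter has to discover where it started.

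**Theorem 4.** For every large $n$ there is a binary latent structure influence process with $C=O(n)$ chains such that:

- each chain has at most four parents and $O(1)$ children;
- every single-chain transition probability lies in $[0.1,0.9]$;
- every sensor has strength $0.8$ or $0$;
- $S_{t+4}$ is independent of $S_0,\dots,S_t$.

The process has $n$ chains $X''$ for which the following hold whenever $3.2^n\le t\le3.3^n$.

(a) The accuracy of the exact filter at time $t$, averaged over these chains, is at least $0.8$.

(b) The memory $M_t$ of any filter with at most $1.1^n$ bits is $O(0.98^n)$-blind to $X''_t$.

## 3.1 The Process

We write $x\circ y$ for the coordinatewise product, $|x|$ for the number of entries equal to $-1$, and $\bar x$ for the first $n$ coordinates of $x$.

Let $\Phi:\{\pm1\}^{2n}\to\{\pm1\}^n$ evaluate the checks of the expander code in Chapter 0. Then

$$|\Phi(e)|\ge|e|\quad\text{whenever }|e|\le\alpha n.\tag{3.1}$$

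The kernel of $\Phi$ has dimension at least $n$. We can therefore order the coordinates so that each $\sigma\in\{\pm1\}^n$ is the first half of some kernel element $w(\sigma)$.

In the core, $X_t\in\{\pm1\}^{2n}$ and $Q_t\in\{\pm1\}^n$ consist of fresh fair signs. For $i\le n$ we add three chains:

- $R^{(i)}$, with mean $0.4(Q^{(i)}+X^{(i)})$;
- $X'^{(i)}$, with mean $0.8X^{(i)}$;
- $X''^{(i)}$, with mean $0.8X'^{(i)}$.

All initial states are fair.

With a small constant $\epsilon$, attach parity sensors to the coordinates of $Q_t$, $X_{t-1}\circ X_t$ and $\Phi(X_t)$. We call these $4n$ parities *short*. Attach one more sensor to the toss

$$Z_t=\prod_{i\le n}Q^{(i)}_{t-1}R_t^{(i)}.$$

All chains other than the output chains have strength $0$.

The claims about size, degree and transition probabilities follow from the construction in Section 2.1. The parent graph is acyclic, and its longest path has three edges. Hence $S_{t+4}$ depends only on draws made after time $t$.

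Given $X$ and $Q$, the tosses are independent, with

$$\mathbb E[Z_{u+1}\mid X,Q]=0.8^n\,\mathbf 1[Q_u=\bar X_u].\tag{3.2}$$

## 3.2 Comparing the Filters

*Proof of Theorem 4(a).* Choose a constant $\rho\le\min(\alpha/10,\,0.002)$ so small that a Hamming ball of radius $5\rho n$ in $\{\pm1\}^n$ has at most $1.0005^n$ points. Then choose $\epsilon$ so small that

$$(1-2\epsilon)^2\ge0.9996\qquad\text{and}\qquad16(c_0\epsilon)^\rho\le1/4,$$

where we may assume $c_0\ge2$.

Each short parity is decoded wrongly with probability at most $c_0\epsilon$. A round has more than $\rho n$ such errors with probability at most $2^{4n}(c_0\epsilon)^{\rho n}\le4^{-n}$. So with probability $1-o(1)$, no round up to time $t$ has that many. Condition on $X$ and on decoding errors of the short parities for which this holds.

We first track the change $\Gamma_u=X_u\circ X_0$. We show by induction that the filter can compute an estimate $\hat\Gamma_u$ within distance $4\rho n$ of it.

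- **Basis step.** $\Gamma_0$ is the all-ones vector.
- **Induction step.** Multiply $\hat\Gamma_{u-1}$ by the decoded value of $X_{u-1}\circ X_u$. The result is within $5\rho n$ of $\Gamma_u$. The product of the decoded checks of rounds $0$ and $u$ is within $2\rho n$ of $\Phi(\Gamma_u)$. Let $\hat\Gamma_u$ be any vector that satisfies these two distance bounds in place of $\Gamma_u$. Then $e=\hat\Gamma_u\circ\Gamma_u$ has $|e|\le10\rho n\le\alpha n$ and $|\Phi(e)|\le4\rho n$. By (3.1), $|e|\le4\rho n$.

Next we estimate $\bar X_0$. Put $t_0=\lfloor3.2^n\rfloor-2$, and give each $x\in\{\pm1\}^n$ the score

$$\sum_{u=0}^{t_0-1}\hat Z_{u+1}\,\mathbf 1\big[\hat Q_u\circ\overline{\hat\Gamma_u}=x\big].$$

Under our conditioning, $\hat Q_u\circ\overline{\hat\Gamma_u}=Q_u\circ\bar X_u\circ\bar X_0\circ e_u$, where $e_u$ is fixed and $|e_u|\le5\rho n$. The terms of the score are independent and have second moment $2^{-n}$. By (3.2), their means are

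$$\theta\cdot0.4^n\,\mathbf 1[x=\bar X_0\circ e_u],\qquad\theta\ge0.9996^n.$$

So the expected score is zero outside the ball of radius $5\rho n$ around $\bar X_0$. At some point of the ball it is at least

$$t_0\,(0.4\cdot0.9996/1.0005)^n\ge3\cdot1.27^n.$$

By Bernstein's inequality with $v=1.6^n$, a score deviates from its mean by $1.27^n$ with probability at most $2\exp(-1.008^n/4)$. Hence, with probability $1-o(1)$, the point $\hat x$ of largest score lies in the ball.

The vector $\hat x\circ\overline{\hat\Gamma_{t-2}}$ is available at time $t$, and it is then within $9\rho n$ of $\bar X_{t-2}$. Each coordinate of $X''_t$ agrees with the corresponding coordinate of $X_{t-2}$ with probability $0.82$. The average accuracy of this guess is thus at least $0.82-9\rho-o(1)\ge0.8$. The exact filter does at least as well on each chain. ∎

*Proof of Theorem 4(b).* Generate $X$ as $X_u=X_u^*\circ w(\Sigma)$ for all $u\ge0$, where $X^*$ consists of independent fair signs and $\Sigma$ is independent and uniform. No short parity depends on $\Sigma$.

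By (3.2), we can generate the tosses from independent indicators $\chi_u$ with mean $0.8^n$. We set $Z_{u+1}=1$ if $\chi_u=1$ and $Q_u=\bar X_u$, and make it fair otherwise.

Condition on $X^*$, $Q$, $\chi$, the noise that produces the readings from the parities, and the flips in $X'$ and $X''$. Then $X''_t$ is a bijective function of $\Sigma$. The observations depend only on the tosses, and each toss enters one observation.

The sets

$$J_\sigma=\{u:\chi_u=1,\ Q_u=\bar X^*_u\circ\sigma\}$$

are disjoint, and they satisfy the last condition of Lemma 3 with $p=0.4^n$. Use consecutive batches of $\lfloor2.5^n\rfloor$ tosses, with the filter's memory as the message. There are $O(1.32^n)$ batches. The averaged bound is

$$O\big(1.32^n\sqrt{1.1^n/2^n}\big)=O(0.98^n).\qquad∎$$

# Chapter 4. Conclusions

Linear influence makes prediction without observations cheap. For worst-case filtering with failed sensors, it saves at most a factor $2^{O(\log^2C)}$ over storing the joint distribution, on sequences of length $2^{O(C)}$ long enough for Theorem 1. Rapid mixing and bounded degree do not remove the exponential cost. A reasonably strong sensor on every chain does remove it, for time-averaged accuracy and with computation left unrestricted.

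These are worst-case statements, and they are consistent with the good empirical results in [1]. Our examples use negative influences and many failed sensors. We do not know the memory cost when every influence favors agreement, or when only a bounded number of sensors fail. Our bounds also do not cover algorithms that read the data repeatedly.
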